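# Rotation Averaging with Bounded Noise: The Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that every measurement in a multiple rotation averaging problem is accurate to within an angle $\delta$. We ask how closely an efficient algorithm can fit all the measurements at once. Let every ball of radius $r$ in the measurement graph contain at most $Ar^d$ vertices, where $1<d\le4$. We give a randomized polynomial-time algorithm whose largest residual is $O(\delta^{(4-d)/3}\log^2(1/\delta))$, whatever the size of the graph. This is optimal up to the logarithm: for a suitable constant $A$ and every fixed small $\delta$, reaching $c\,\delta^{(4-d)/3}$ is NP-hard. Thus small noise permits small residuals below dimension four, whereas in dimension four even residuals of $90^\circ$ are NP-hard to obtain at every fixed noise level.

On arbitrary graphs with $n$ vertices, the algorithm approximates the minimax cost within a factor $O(n^{1/4}\log^{3/2}n)$. The exponent $1/4$ is optimal unless short independent vectors in lattices can be efficiently approximated within a polynomial factor. For planar rotations the critical dimension is two.

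**Keywords** multiple rotation averaging · bounded noise · quaternion signs · degree of a map · NP-hardness · lattice problems

## 1 Introduction

This paper concerns one rotation averaging problem and the conditions under which it can be solved efficiently. Throughout, $d_\angle(\mathtt R,\mathtt S)\in[0,\pi]$ is the angle of the rotation $\mathtt R\mathtt S^{-1}$.

**Minimax rotation averaging.** An instance is a connected graph on $n\ge2$ vertices with a measurement $\mathtt R_{ij}=\mathtt R_{ji}^{-1}\in\mathrm{SO}(3)$ on each edge. Given rotations $\mathtt R_i$, the *residual* of an edge is $d_\angle(\mathtt R_{ij}\mathtt R_i,\mathtt R_j)$. We write

$$\mathrm{opt}=\min_{\mathtt R_1,\dots,\mathtt R_n}\ \max_{(i,j)}\ d_\angle(\mathtt R_{ij}\mathtt R_i,\mathtt R_j).$$

If every measurement error is at most $\delta$, then $\mathrm{opt}\le\delta$. The errors are otherwise arbitrary. The task is to find rotations for which no residual is large.

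**The question.** Hartley, Trumpf, Dai and Li [10] showed that single rotation averaging is well behaved when the data lie in a convex set, such as a ball of radius less than $\pi/2$. That radius does not depend on the number of measurements. For multiple rotations they met two obstacles. The quaternion equations contain an unknown sign on every edge, and the fundamental group of $\mathrm{SO}(3)$ separates solutions with tiny residuals into different basins of attraction. They choose signs by propagation along a spanning tree, which requires the accumulated error to stay small.

Is there a noise level, independent of the size of the network, below which small residuals can always be found efficiently? We show that this depends on the dimension of the network.

**Growth of a network.** Let $V(r)$ be the largest number of vertices within graph distance $r$ of one vertex. A graph has *growth* $(A,d)$ if $V(r)\le Ar^d$ for all $r\ge1$. For example, cameras placed at bounded density in physical space, and matched only within a bounded range, form a graph with $d=3$.

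**New Results.**

1. Whenever $\mathrm{opt}\le\delta\le 1$, a randomized polynomial-time algorithm finds rotations with all residuals
$$O\big(\delta\,(1+\delta V)^{1/3}\log^2 (2V)\big),\qquad V=V(1/\delta)$$
(theorem 1). Under growth $(A,d)$ with $1\le d\le4$, this is $O(\delta^{(4-d)/3}\log^2(2/\delta))$, independently of $n$.
2. For $1<d\le4$, a suitable constant $A$ and every fixed small $\delta$, this bound is optimal up to the logarithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $d=4$ it is NP-hard to distinguish $\mathrm{opt}\le\delta$ from $\mathrm{opt}>\pi/2$ (theorem 2).
3. On arbitrary graphs, residuals tending to zero can be found at noise $n^{-\alpha}$ when $\alpha>1/4$. When $\alpha<1/4$, residuals of $\pi/2$ cannot be found efficiently under a standard worst-case assumption of lattice cryptography. Under that assumption we also determine the optimal exponent of the residual for $1/4\le\alpha<1$ (theorem 3).
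4. For planar rotations the transition occurs at $d=2$ (theorem 4). On graphs of growth exponent two or three, spatial rotations are therefore easier to average than planar ones, unless $\mathrm P=\mathrm{NP}$.

These results concern the largest residual in the absence of outliers. They do not claim to minimize an $L_1$ or $L_2$ cost. The hard instances are abstract graphs of the stated growth, and we do not claim that they arise from camera placements.

**Approach and Prerequisites.** The group $\pi_1(\mathrm{SO}(3))=\mathbb Z_2$ turns out to be computationally harmless here. Gaussian elimination modulo 2 gives signs that are correct on every short cycle, and such signs suffice even if they are wrong on long cycles. We then solve local convex problems and blend their solutions at random. The blend fails only where a quaternion nearly vanishes, which is a condition of codimension four.

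The obstruction that remains is $\pi_3(\mathrm{SO}(3))=\mathbb Z$. A three-dimensional piece of a network stores an integer as the degree of a map, and a four-dimensional piece adds two such integers. Finding small residuals then requires finding a small integer solution of a linear system.

Apart from textbook topology and convex optimization, we use three published theorems, each stated where it is needed.

**Structure of the paper.** Section 2 reviews earlier work and section 3 fixes conventions. Section 4 gives the algorithm. Section 5 builds the reduction, and section 6 derives the lower bounds. Section 7 treats planar rotations and the usual matrix relaxation.

## 2 Previous Work

### 2.1 Rotation averaging in computer vision and robotics

Most guarantees obtained since [10] concern least squares. They include strong duality under a bound on the residuals [6], the Shonan algorithm [5], a Cheeger inequality [3], local convexity of the geodesic cost [21], and benign landscapes after relaxation [16]. The explicit bounds in [3,6,16,21] depend on the spectral gap of the graph, which tends to zero on large graphs of polynomial growth. They therefore give no size-independent guarantee on such graphs. Propagation along a spanning tree gives residuals at most $n\delta$.

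Carlone and Censi [4] expressed planar least-squares averaging as an integer problem on the cycle space. Our reduction goes in the opposite direction, from integer problems to averaging. Scoccola and Perea [20] compute characteristic classes from approximate cocycles, and our sign equations are closely related to the second Stiefel–Whitney class. Grochow and Tucker-Foltz [8] relate covering spaces to unique games.

### 2.2 Other related research

The closest hardness result is due to Krokhin, Opršal, Wrochna and Živný [12]. Using winding numbers, they show that it is NP-hard to 3-colour a graph that maps to a given odd cycle. Read as a statement about planar rotations, with every measurement a half-turn, this gives a gap between $\delta$ and $\pi/3$ on unrestricted graphs. The idea of decoding bounded degrees into labels comes from their work. The spatial construction, the dependence on growth and size, and the matching algorithm are, to our knowledge, new.

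Several other ingredients have precedents. Lüscher [15] assigned integer topological charges to slowly varying lattice fields. Hardt and Lin [9] used averaging to avoid the singular set of a projection. Gaussian rounding with small-ball estimates appears in [14], Lipschitz partitions of unity in [13], and the local lemma on graphs of bounded growth in [11].

## 3 Quaternions and Conventions

Each rotation has two unit quaternion lifts $\pm\mathbf q$. If two rotations are at distance $\theta$, their lifts make an angle $\theta/2$ or $\pi-\theta/2$ in $\mathbb R^4$. For any lifts $\mathbf q,\mathbf q'$ we therefore have $\theta\le\pi|\mathbf q-\mathbf q'|$. We also use the inequality

$$\Big|\frac{\mathbf x}{|\mathbf x|}-\frac{\mathbf y}{|\mathbf y|}\Big|\le\frac{2|\mathbf x-\mathbf y|}{|\mathbf x|}\tag{1}$$

for nonzero vectors.

Graph distance is written $\mathrm{dist}$. The letter $C$ denotes absolute constants that may change from line to line. Inputs are rational rotation matrices. Real arithmetic and Gaussian sampling are carried out to polynomially many bits.

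## 4 An Algorithm for Minimax Averaging

**Theorem 1** *There is an algorithm, running in expected polynomial time, that takes an instance and a number $0<\delta\le1$, and either rejects or returns rotations with all residuals at most*

$$C\,\delta\,(1+\delta V)^{1/3}\ln^2(2V),\qquad V=V(1/\delta).\tag{2}$$

*It never rejects if $\mathrm{opt}\le\delta$. The decision to reject takes deterministic polynomial time.*

Put $\ell=\ln(2V)>1$. If $\delta\ell>1/8$, then (2) exceeds $\pi$ for large $C$, and we return any rotations. We therefore assume $\delta\ell\le1/8$. Set

$$\rho=\frac1{4\delta}\ge2,\qquad B_a=\{i:\mathrm{dist}(a,i)\le\rho\}.$$

### 4.1 Choosing the Signs

Fix lifts $\mathbf r_{ij}=\mathbf r_{ji}^{-1}$ of the measurements. We seek signs $\varepsilon_{ij}=\varepsilon_{ji}=\pm1$.

For every vertex $a$, take a breadth-first tree of $B_a$ rooted at $a$. Each edge inside $B_a$ that is not in the tree defines a closed walk, which leaves $a$ along the tree, crosses the edge and returns along the tree. Let $\mathbf h$ be the product of the lifts along this walk, with later edges on the left. We impose the equation

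$$\prod_{(i,j)\text{ in the walk}}\varepsilon_{ij}=\operatorname{sign}\operatorname{Re}\mathbf h.\tag{3}$$

These are polynomially many linear equations modulo 2. We reject if some $|\operatorname{Re}\mathbf h|<1/2$, or if the equations are inconsistent. Otherwise we take *any* solution and write $\tilde{\mathbf r}_{ij}=\varepsilon_{ij}\mathbf r_{ij}$.

**Lemma 1** *Suppose $\mathrm{opt}\le\delta$. Then this step does not reject. For every solution of (3) and every $a$, there are quaternions $\mathbf u_i$, $i\in B_a$, with $\mathbf u_a=1$ and $|\tilde{\mathbf r}_{ij}\mathbf u_i-\mathbf u_j|\le\delta/2$ on all edges inside $B_a$.*

*Proof.* Let $\mathbf q_i^*$ be lifts of an optimal solution. Choose signs $\varepsilon^*_{ij}$ so that $\varepsilon^*_{ij}\mathbf r_{ij}\mathbf q_i^*$ is within angle $\delta/2$ of $\mathbf q_j^*$. A walk in (3) has at most $2\rho+1\le1/\delta$ edges, so $(\prod\varepsilon^*_{ij})\,\mathbf h\,\mathbf q_a^*$ is within angle $1/2$ of $\mathbf q_a^*$. Hence

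$$\Big(\prod\varepsilon^*_{ij}\Big)\operatorname{Re}\mathbf h\ge\cos(1/2)>1/2,$$

and $\varepsilon^*$ solves (3).

Let $\varepsilon$ be any solution. The signs $\varepsilon_{ij}\varepsilon^*_{ij}$ have product 1 along each of the walks. Define $s_i$ to be their product along the tree path from $a$ to $i$. Then $\varepsilon_{ij}\varepsilon_{ij}^*=s_is_j$ on every edge inside $B_a$, and $\mathbf u_i=s_i\mathbf q_i^*(\mathbf q_a^*)^{-1}$ has the required properties. □

### 4.2 Local Solutions

For each $a$ we look for quaternions $\mathbf u^a_i$, $i\in B_a$, of unrestricted length, such that

$$\mathbf u^a_a=1,\qquad|\tilde{\mathbf r}_{ij}\mathbf u^a_i-\mathbf u^a_j|\le\delta\quad\text{on all edges inside }B_a.\tag{4}$$

The largest of these norms is a convex function of the unknowns. In polynomial time we can either solve (4) or establish that its minimum exceeds $\delta/2$. In the second case we reject, which is correct by lemma 1.

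Lengths in (4) change by at most $\delta$ along an edge. Since $\rho\delta=1/4$,

$$3/4\le|\mathbf u_i^a|\le5/4.\tag{5}$$

No further rejection occurs. The rest of the proof uses only (4) and (5).

### 4.3 Blending the Local Solutions

Let $\lambda=\ell/\rho=4\delta\ell\le1/2$. For each vertex $i$ define vectors $f_i,\phi_i\in\mathbb R^n$ by

$$f_i(a)=\max\Big\{e^{-\lambda\,\mathrm{dist}(i,a)}-\frac1{2V},\,0\Big\},\qquad\phi_i=\frac{f_i}{\|f_i\|_2}.$$

Note that $\phi_i(a)=0$ unless $\mathrm{dist}(i,a)<\rho$.

**Lemma 2** *For every edge, $\|\phi_i-\phi_j\|_2\le32\,\delta\ell$.*

*Proof.* We have

$$|f_i(a)-f_j(a)|\le(e^\lambda-1)e^{-\lambda\,\mathrm{dist}(i,a)}\le2\lambda\Big(f_i(a)+\frac1{2V}\Big),$$

and the left side is nonzero for at most $V$ values of $a$. Also $\|f_i\|_2\ge f_i(i)\ge1/2$. Therefore

$$\|f_i-f_j\|_2\le2\lambda\Big(\|f_i\|_2+\frac1{2\sqrt V}\Big)\le4\lambda\|f_i\|_2.$$

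Now apply (1). □

Let $\boldsymbol\xi_a$ be independent standard Gaussian vectors in $\mathbb R^4$, regarded as quaternions. Define

$$\mathbf g_i=\sum_a\phi_i(a)\,\mathbf u_i^a\,\boldsymbol\xi_a,\tag{6}$$

omitting terms of zero weight.

**Lemma 3** *Each $\mathbf g_i$ is a centred Gaussian with covariance $\sigma_i^2\mathtt I_4$, where $\sigma_i\ge3/4$. For each edge, $\tilde{\mathbf r}_{ij}\mathbf g_i-\mathbf g_j$ is a centred Gaussian with covariance $\sigma_{ij}^2\mathtt I_4$, where $\sigma_{ij}\le41\,\delta\ell$.*

*Proof.* Multiplication by a quaternion $\mathbf c$ is $|\mathbf c|$ times an orthogonal map. Thus $\sum_a\mathbf c_a\boldsymbol\xi_a$ has covariance $\sum_a|\mathbf c_a|^2\,\mathtt I_4$, and the first claim follows from (5).

By (4) and (5), the coefficient of $\boldsymbol\xi_a$ in $\tilde{\mathbf r}_{ij}\mathbf g_i-\mathbf g_j$ has length at most

$$\tfrac54|\phi_i(a)-\phi_j(a)|+\delta\min\{\phi_i(a),\phi_j(a)\}.$$

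Lemma 2 gives $\sigma_{ij}\le40\,\delta\ell+\delta$. □

### 4.4 Keeping Away from Zero

We wish to normalize the $\mathbf g_i$, so none of them may be short. It is enough to check this on a sparse set of vertices. Put

$$\kappa=164\,\delta\ell^{3/2},\qquad\frac1h=7\max\{\kappa,(\kappa^4V)^{1/3}\}.$$

Then $h\le\rho$. Choose greedily a maximal set $S$ of vertices at pairwise distances greater than $h$. Every vertex is within distance $h$ of $S$. The *bad events* are

$$E_{ij}:\ |\tilde{\mathbf r}_{ij}\mathbf g_i-\mathbf g_j|>\kappa\quad\text{(one for each edge)},\qquad Z_i:\ |\mathbf g_i|<2h\kappa\quad(i\in S).$$

We use the following case of the theorem of Moser and Tardos [18], obtained by taking each of their weights to be twice the corresponding probability.

*Consider finitely many events determined by independent variables. Suppose that, for each event, the probabilities of all events sharing a variable with it, itself included, sum to at most $1/4$. Repeatedly choose an event that holds and resample its variables. This reaches an assignment in which no event holds, and the expected number of steps is at most the number of events.*

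**Lemma 4** *The bad events satisfy this condition.*

*Proof.* A standard Gaussian $\boldsymbol\xi$ in $\mathbb R^4$ has $\mathbb E\,e^{|\boldsymbol\xi|^2/4}=4$. Lemma 3 and Markov's inequality give

$$\Pr(E_{ij})\le4e^{-4\ell}=\frac1{4V^4}.$$

A ball of radius $\tau$ in $\mathbb R^4$ has volume $\pi^2\tau^4/2$, and the density of $\mathbf g_i$ is at most $(2\pi\sigma_i^2)^{-2}$. Hence

$$\Pr(Z_i)\le\frac{(2h\kappa)^4}{8\sigma_i^4}\le8(h\kappa)^4.\tag{7}$$

Regard both $E_{ij}$ and $Z_i$ as located at $i$. Events that share a variable are located within distance $2\rho+2\le3\rho$ of each other. Fix a vertex $v$. At most $V^2$ edge events are located within distance $3\rho$ of $v$.

At most $1+2V/h$ points of $S$ lie within that distance. This is clear if $|S|=1$. Otherwise the balls of radius $h/2$ about these points are disjoint. Each contains more than $h/2$ vertices, because the graph is connected and contains another point of $S$. All of them lie within distance $4\rho=1/\delta$ of $v$, which proves the count.

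The required sum is therefore at most

$$\frac1{4V^2}+8(h\kappa)^4+16h^3\kappa^4V\le\frac1{16}+\frac8{7^4}+\frac{16}{7^3}<\frac14.\qquad\square$$

### 4.5 Algorithm Statement

1. Solve the sign equations (3) modulo 2, or reject.
2. Solve the convex problem (4) for every vertex $a$, or reject.
3. Sample the $\boldsymbol\xi_a$ and form the quaternions (6).
4. While a bad event holds, resample the variables on which it depends.
5. Return the rotations represented by $\mathbf g_i/|\mathbf g_i|$.

**Algorithm 1:** *Minimax rotation averaging with noise bound $\delta$*

*Proof of theorem 1.* The claims about rejection were proved above, and lemma 4 bounds the running time. At termination, $|\mathbf g_i|\ge2h\kappa$ on $S$, and lengths change by at most $\kappa$ along an edge. Hence $|\mathbf g_i|\ge h\kappa$ at every vertex. By (1), each residual is at most

$$\pi\cdot\frac{2\kappa}{h\kappa}=14\pi\max\{\kappa,(\kappa^4V)^{1/3}\},$$

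which is bounded by (2). □

Substituting $V\le A\delta^{-d}$ gives the size-independent form.

**Corollary 1** *On graphs of growth $(A,d)$ with $1\le d\le4$, if $\mathrm{opt}\le\delta\le1$, then Algorithm 1 returns residuals at most $C_A\,\delta^{(4-d)/3}\ln^2(2/\delta)$, where $C_A$ depends only on $A$.*

**Corollary 2** *On arbitrary graphs, the minimax cost can be approximated within a factor $O(n^{1/4}\log^{3/2}n)$ in expected polynomial time.*

*Proof.* Propagation along a spanning tree settles the case $\mathrm{opt}=0$. Otherwise the measurements around some cycle have a rational product different from $\mathtt I$, so $\log(1/\mathrm{opt})$ is polynomially bounded in the input length.

Try $\delta=1,1/2,1/4,\dots$ until the algorithm rejects. By (2), this happens after polynomially many trials, and the last accepted value satisfies $\delta<2\,\mathrm{opt}$. If $\delta\le n^{-1/4}\ln^{-3/2}(2n)$, use (2) with $V\le n$. Otherwise use the trivial bound $\pi$. □

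## 5 Integer Arithmetic by Rotation Averaging

An *addition system* has integer unknowns $x_0,x_1,x_2,\dots$, a list of $N$ equations of the form $x_a=x_b+x_c$, and the side condition $x_1=x_0+1$. We require the list to contain $x_a=x_a+x_0$ for each unknown. Thus $x_0=0$ and $x_1=1$ in every solution. A solution is *$M$-bounded* if all $|x_a|\le M$.

**Proposition 1** *Given an addition system and integers $L\ge100$, $\Lambda\ge L$ and $h\ge1$, one can construct an instance of bounded degree with at most $CN\Lambda L^3h$ vertices, in time polynomial in that number, with the following properties.*

1. *If the system has an $M$-bounded solution, then $\mathrm{opt}\le90M/(Lh)$.*
2. *From any rotations with all residuals at most $\pi/(2h)$, a $3L^3$-bounded solution can be computed in polynomial time.*
3. *If $1<d\le4$, $h^{d-1}\ge L^{4-d}$ and $(\Lambda/L)^{d-1}\ge N$, then the graph has growth $(A,d)$ for an absolute constant $A$.*

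The proof occupies the rest of this section.

### 5.1 The Construction

Let $T^k=(\mathbb R/L\mathbb Z)^k$. Its integer points form a graph, in which distinct points are adjacent if every coordinate differs by at most 1.

Let $c=(L/2,L/2,L/2)$, and identify $\mathbb R^3$ with the pure quaternions. Define $\psi:T^3\to S^3$ by

$$\psi(p)=\begin{cases}-\exp\big(4\pi(p-c)/L\big),&|p-c|\le L/4,\\1,&\text{otherwise.}\end{cases}$$

Write $\Psi(p)$ for the corresponding rotation. The map $\psi$ covers the sphere once, so with a suitable orientation $\Psi:T^3\to\mathrm{SO}(3)$ has degree 2. It equals $\mathtt I$ wherever a coordinate is zero. Within one unit cube, $\psi$ varies by an angle at most $4\pi\sqrt3/L<22/L$, and $\Psi$ by at most $44/L$.

**Blocks.** For each equation $x_a=x_b+x_c$, take a copy of the graph on $T^4$, with coordinates $(y,s,t)$ where $y\in T^2$. It contains three copies of $T^3$, called *ports*:

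$$(y,t)\mapsto(y,t,0)\ \text{ for }x_b,\qquad(y,t)\mapsto(y,0,t)\ \text{ for }x_c,\qquad(y,t)\mapsto(y,t,t)\ \text{ for }x_a.$$

**Tubes.** A tube is the graph on the integer points of $T^3\times[0,\Lambda]$, with the same adjacency rule and with its end layers identified with two ports. For each unknown, list its ports in any order and join consecutive ones by tubes. All measurements so far are $\mathtt I$.

**The twist.** Add one more tube, with layer 0 on a port of $x_1$ and layer $\Lambda$ on a port of $x_0$. An edge directed from the point $u$ of layer $\Lambda$ into layer $\Lambda-1$ carries a rational rotation within $1/L$ of $\Psi(u)$. All other edges of this tube carry $\mathtt I$.

Call the resulting graph $G_0$. It is simple and connected, and has at most $4N\Lambda L^3$ vertices. At most nine tube ends meet any block, so its degree is bounded.

**Subdivision.** Finally, replace each edge by a path of $h$ edges. The first carries the original measurement and the others carry $\mathtt I$. For fixed rotations at the ends, the least possible maximum residual on this path is exactly $1/h$ times the original residual. This follows from the triangle inequality and interpolation along a geodesic. It therefore suffices to prove properties 1 and 2 for $G_0$, with $h=1$.

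### 5.2 From Integers to Rotations

Let $x$ be an $M$-bounded solution. On the block of $x_a=x_b+x_c$, put

$$\mathtt R_{(y,s,t)}=\Psi(y,s)^{x_b}\,\Psi(y,t)^{x_c}.$$

This restricts to $\Psi^{x_b}$, $\Psi^{x_c}$ and $\Psi^{x_a}$ on the three ports. On each layer of an ordinary tube for $x_a$, use $\Psi^{x_a}$. On the twisted tube, use $\Psi$ on all layers before the last. The last layer already carries $\Psi^0=\mathtt I$.

Bi-invariance of the metric gives $d_\angle(\mathtt R^m,\mathtt S^m)\le|m|\,d_\angle(\mathtt R,\mathtt S)$. Every residual is thus at most $(88M+1)/L$, which proves property 1.

This solution lifts to quaternions on replacing $\Psi$ by $\psi$, and all its edge signs are then $+1$. The hardness proved below therefore persists when correct signs are supplied.

### 5.3 From Rotations to Integers

**Lemma 5** *Assign rotations to the vertices of a simplicial complex so that adjacent ones are at distance less than $2\pi/3$. On each simplex there are lifts with pairwise angles less than $\pi/3$, unique up to a common sign. Normalizing their convex combinations defines a continuous map from the complex to $\mathrm{SO}(3)$.*

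*Proof.* Fix one lift, and choose the others at angle less than $\pi/3$ from it. Any two then make an angle less than $2\pi/3$. By hypothesis this angle is either less than $\pi/3$ or greater than $2\pi/3$, so it is less than $\pi/3$. The inner products are positive, so no convex combination vanishes. Uniqueness up to sign makes the maps agree on common faces. □

We call this map the *interpolant*. Triangulate the blocks and tubes by cutting along the hyperplanes on which a coordinate, or a difference of two coordinates, is an integer. The vertices of each simplex are pairwise adjacent. Each port is a subcomplex carrying the same triangulation of $T^3$ into $6L^3$ tetrahedra.

Suppose now that all residuals on $G_0$ are at most $\pi/2$. Each port has an interpolant $f:T^3\to\mathrm{SO}(3)$. Define its *value* to be $\tfrac12\deg f$.

**Values are integers.** The top cohomology class of $\mathrm{SO}(3)=\mathbb{RP}^3$ modulo 2 is $w^3$, where $w$ has degree one. Every class in $H^1(T^3;\mathbb Z_2)$ has square zero. Hence $f^*(w^3)=0$, and $\deg f$ is even.

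**Values are bounded and computable.** On a tetrahedron whose four lifts are linearly independent, $f$ is injective. On any other tetrahedron its image has measure zero. The degree is the signed number of tetrahedra whose images contain a generic point. It has absolute value at most $6L^3$, and is found by solving one $4\times4$ linear system per tetrahedron.

**Blocks add and tubes copy.** In $H_1(T^2)$, the diagonal circle is the sum of the two coordinate circles. Taking products with the torus of $y$ coordinates, the port of $x_a$ is homologous in its block to the sum of the other two ports. The interpolant is defined on the whole block, so the values satisfy its equation. An ordinary tube gives a homotopy between its end maps, so all ports of one unknown have the same value.

**The twist adds one.** Let $\mathtt R_u$ be the rotations on the last layer of the twisted tube, and let $f$ be their interpolant. Within this tube only, replace them by $\Psi(u)\mathtt R_u$. Adjacent rotations in the tube are now at distance at most $\pi/2+44/L<2\pi/3$. By lemma 5, the new end map $f'$ is homotopic to the map on the port of $x_1$.

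We compare $f'$ with the pointwise product $\Psi f$. On a tetrahedron, choose lifts $\mathbf q_u$ of the $\mathtt R_u$ with pairwise angles at most $\pi/4$. For vertices $u,v$ and any point $p$ of the tetrahedron, the angle between $\psi(u)\mathbf q_u$ and $\psi(p)\mathbf q_v$ is at most

$$\pi/4+22/L<\pi/3.$$

Taking $p=v$ shows that the $\psi(u)\mathbf q_u$ are the lifts defining $f'$. For general $p$, it shows that lifts of $f'(p)$ and $\Psi(p)f(p)$ have positive inner product. The two maps are thus everywhere at distance less than $\pi$, and are homotopic along the unique shortest geodesics.

Degrees add under pointwise multiplication, because $H^3(\mathrm{SO}(3)\times\mathrm{SO}(3);\mathbb R)$ is spanned by the classes pulled back from the two factors. Hence $\deg f'=2+\deg f$, which says that $x_1=x_0+1$. This proves property 2.

### 5.4 The Growth of the Graph

We first show that, for $1\le t<\Lambda/4$, a ball of radius $t$ in $G_0$ has at most

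$$C\,t\,\min\{t,L\}^3\tag{8}$$

vertices. This is immediate if the ball lies inside one tube. Otherwise it is contained in a ball of radius $2t<\Lambda/2$ about a block vertex.

That larger ball meets only one block and at most nine tube ends, each to depth at most $2t$. Collapsing these ends onto their ports does not increase distances, and the ports are isometrically embedded in the block. The block therefore contributes $O(\min\{t,L\}^4)$ vertices, and each tube layer contributes $O(\min\{t,L\}^3)$. This gives (8).

Now take a ball of radius $r\ge1$ in the subdivided graph. If $r\le h$, it has $O(r)$ vertices. Otherwise put $t=r/h+1\le2r/h$. Its size is at most $Ch$ times that of a ball of radius $t$ in $G_0$. If $t<\Lambda/4$, the hypotheses of property 3 bound this by

$$Cht\min\{t,L\}^3\le Ch\,t^dL^{4-d}\le C(ht)^d=O(r^d).$$

If $t\ge\Lambda/4$, use $NL^3\le(\Lambda h)^{d-1}$. The whole graph then has at most $C(\Lambda h)^d=O(r^d)$ vertices. This completes the proof of proposition 1. □

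## 6 Lower Bounds for Minimax Averaging

### 6.1 Networks of Given Growth

**Theorem 2** *There is an absolute constant $A$ with the following property. For every $1<d\le4$ there is $c_d>0$ such that, for every fixed sufficiently small $\delta>0$, it is NP-hard to distinguish*

$$\mathrm{opt}\le\delta\qquad\text{from}\qquad\mathrm{opt}>c_d\,\delta^{(4-d)/3}$$

*on graphs of growth $(A,d)$. One may take $c_4=\pi/2$.*

*Proof.* A *label cover* instance is a bipartite graph with a finite label set $\Sigma$ and a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge. A labelling satisfies the edge if $\pi_{uv}$ sends the label of $u$ to that of $v$. The PCP theorem and parallel repetition [2,19] give the following.

*For every $\gamma>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies less than a fraction $\gamma$ of the edges.*

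Set

$$L=\big\lceil(90/\delta)^{(d-1)/3}\big\rceil,\qquad h=\big\lceil L^{(4-d)/(d-1)}\big\rceil,\qquad\gamma=\frac1{6L^3}.$$

For small $\delta$ we have $L\ge100$. Also $Lh\ge90/\delta$ and $\pi/(2h)\ge c_d\delta^{(4-d)/3}$. If $d=4$, then $h=1$.

Introduce an unknown $x_{v,P}$ for each vertex $v$ and subset $P\subseteq\Sigma$. Impose

$$x_{v,P\cup P'}=x_{v,P}+x_{v,P'}\quad(P\cap P'=\emptyset),$$
$$x_{v,\Sigma}=x_1+x_0,\qquad x_{u,\pi_{uv}^{-1}(P)}=x_{v,P}+x_0,$$

together with the equations required of every addition system. Apply proposition 1 with $\Lambda=LN^{\lceil1/(d-1)\rceil}$. The instance has polynomial size and growth $(A,d)$.

Given a satisfying labelling, let $x_{v,P}$ be 1 if $P$ contains the label of $v$, and 0 otherwise. This is a 1-bounded solution, so $\mathrm{opt}\le\delta$.

Conversely, suppose $\mathrm{opt}\le\pi/(2h)$, and take a $3L^3$-bounded solution. Call a label $a$ *active* at $v$ if $x_{v,\{a\}}\ne0$. These singleton values sum to 1, so an active label exists. The sum of the positive ones and the sum of the negative ones are themselves unknowns of the system. Hence at most $6L^3$ labels are active at each vertex.

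If $b$ is active at $v$, then $x_{u,\pi_{uv}^{-1}(\{b\})}\ne0$, so some preimage of $b$ is active at $u$. Choose an active label independently and uniformly at each vertex. Every edge is then satisfied with probability at least $\gamma$, which excludes the second case of label cover. □

By theorem 1, the same decision problem is in P once the upper value is multiplied by a sufficiently large multiple of $\log^2(1/\delta)$.

### 6.2 Networks of Given Size

In theorem 2 the graph is much larger than the balls of radius $1/\delta$. To obtain the sharp dependence on $n$, we need systems for which even polynomially large solutions are hard to find. Lattice problems supply them.

The *shortest independent vectors problem* asks, given a $k$-dimensional lattice, for $k$ linearly independent lattice vectors whose greatest length is as small as possible.

**Lattice assumption.** No randomized polynomial-time algorithm approximates this problem, in the worst case, within a factor polynomial in $k$.

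We use Ajtai's worst-case reduction [1], in the form obtained in [7,17].

*Let $m$, $\beta$ and a prime $Q\ge\beta k$ be polynomially bounded in $k$. Suppose a polynomial-time algorithm, given a uniformly random $\mathtt W\in\mathbb Z_Q^{k\times m}$, finds with non-negligible probability a nonzero integer vector $z$ with $\mathtt Wz\equiv0\pmod Q$ and $\|z\|_2\le\beta$. Then the lattice assumption is false.*

**Theorem 3** *Make the lattice assumption, and fix rational numbers $0<\alpha<1$ and $\eta>0$. No randomized polynomial-time algorithm, on all instances with $\mathrm{opt}\le n^{-\alpha}$, returns with probability at least $2/3$ rotations whose residuals are all at most*

$$\begin{cases}\pi/2,&\alpha<1/4,\\ n^{(1-4\alpha)/3-\eta},&\alpha\ge1/4.\end{cases}$$

*In particular, no such algorithm approximates the minimax cost within a factor $n^{1/4-\eta}$. These statements hold for graphs of bounded degree.*

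For $1/4\le\alpha<1$, theorem 1 attains $O(n^{(1-4\alpha)/3}\log^2n)$, so the exponents agree.

*Proof.* Suppose that such an algorithm exists. Put $m=k^2$, $n=k^K$ and $\beta=kn^4$, where the integer constant $K$ is chosen below. Take a prime $Q$ between $\beta k$ and $2\beta k$.

Given $\mathtt W$, with entries in $\{0,\dots,Q-1\}$, choose $z^*\in\{0,1\}^m$ uniformly. Compute $b=\mathtt Wz^*$ over the integers.

We express $\mathtt Wz=b$ as an addition system. Let $T=\lceil\log_2(mQ)\rceil$. Write $\mathtt W=\sum_{t<T}2^t\mathtt W_t$ and $b=\sum_{t<T}2^tb_t$, with entries 0 and 1. Introduce carry vectors $c_t$, with $c_0=c_T=0$, and require

$$\mathtt W_tz+c_t=b_t+2c_{t+1},\qquad0\le t<T.\tag{9}$$

Multiplying by $2^t$ and summing shows that every integer solution satisfies $\mathtt Wz=b$. For $z=z^*$, ordinary binary addition gives a solution with carries between 0 and $m$.

Introducing unknowns for partial sums turns (9) into an addition system with $O(kmT)$ equations and a $(2m+1)$-bounded solution. For any fixed $K$ we have $T=O(\log k)$. For large $k$ we may thus take $N\le k^4$ and $M\le3k^2$. These exponents do not depend on $K$.

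Apply proposition 1 with $\Lambda=L$. If $\alpha<1/4$, take

$$h=1,\qquad L=\big\lfloor n^{(\alpha+1/4)/2}\big\rfloor.$$

If $\alpha\ge1/4$, we may decrease $\eta$ so that $\eta<(1-\alpha)/3$, and take

$$h=\big\lfloor n^{(4\alpha-1)/3+\eta}\big\rfloor,\qquad L=\big\lfloor n^{(1-\alpha)/3-\eta/2}\big\rfloor.$$

In both cases there is $\mu>0$, depending only on $\alpha$ and $\eta$, such that $L^4h\le n^{1-\mu}$ and $Lh\ge n^{\alpha+\mu}$ for large $n$. Choose $K>5/\mu$. For large $k$, the instance has at most $n$ vertices and $\mathrm{opt}\le n^{-\alpha}$. Attach a path with identity measurements to make the number of vertices exactly $n$.

The assumed algorithm returns residuals at most $\pi/(2h)$ with probability at least $2/3$. Proposition 1 then gives an integer vector $z$ with $\mathtt Wz=b$ and $\|z\|_\infty\le3L^3$. Thus $\mathtt W(z-z^*)=0$ and $\|z-z^*\|_2\le\beta$.

It remains to exclude $z=z^*$. For fixed $\mathtt W$ and fixed random choices of the algorithm, $z$ is a function of $b$, which takes at most $(mQ)^k$ values. Hence

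$$\Pr(z=z^*)\le(mQ)^k/2^m\longrightarrow0.$$

We obtain a nonzero short vector with probability at least $2/3-o(1)$, contradicting the lattice assumption.

For the statement about approximation, we may assume $\eta<1/4$ and take $\alpha=1/4-\eta$. □

## 7 Planar Rotations and the Matrix Relaxation

### 7.1 Planar Rotations

The fundamental group of $\mathrm{SO}(2)$ is infinite. A single loop can therefore store an integer, and hardness begins two dimensions earlier.

**Theorem 4** *Let measurements and solutions be restricted to $\mathrm{SO}(2)$. Theorem 1 holds with the bound $C\delta(1+\delta V)\ln^3(2V)$. Theorem 2 holds for $1<d\le2$, with $\delta^{2-d}$ in place of $\delta^{(4-d)/3}$ and with $c_2=\pi/2$.*

*Proof.* For the algorithm, represent rotations by unit complex numbers and omit the sign step. Use tolerance $2\delta$ in (4), rejecting only if the minimum exceeds $\delta$. The local solutions then have lengths in $[1/2,3/2]$, and lemma 3 holds in $\mathbb R^2$ with different constants.

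Take $\kappa$ to be a large multiple of $\delta\ell^{3/2}$. In place of (7) we have $\Pr(Z_i)=O(h^2\kappa^2)$. These events contribute $O(h^2\kappa^2+h\kappa^2V)$ to the sum in lemma 4. We may therefore take $1/h=C\max\{\kappa,\kappa^2V\}$, which gives the stated bound.

For hardness, omit the coordinates $y$ from section 5, and let $\Psi(t)$ be the rotation through $2\pi t/L$. Blocks are now 2-tori and ports are circles. Interpolants stay in $\mathrm{SO}(2)$. The value of a port is its winding number, which is at most $L$ in absolute value. The arguments of sections 5.2 and 5.3 show that blocks add, tubes copy and the twist adds one.

Bound (8) becomes $Ct\min\{t,L\}$, and the subdivided graph has $O(N\Lambda Lh)$ vertices. Growth $(A,d)$ thus follows from $h^{d-1}\ge L^{2-d}$ and $(\Lambda/L)^{d-1}\ge N$. Repeat the proof of theorem 2 with $L=\lceil(90/\delta)^{d-1}\rceil$ and $h=\lceil L^{(2-d)/(d-1)}\rceil$. □

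### 7.2 An Example for the Matrix Relaxation

The relaxation used in [5,6] replaces each rotation by a matrix $\mathtt Y_i$ with three orthonormal rows. Its value cannot supply the distinction made by theorem 1, even on graphs of quadratic growth.

Take the graph on $T^2$ with $L\ge100$. Let $\Gamma(s)$ be the rotation through $2\pi s/L$ about a fixed axis. Edges from $(s,L-1)$ to row 0 carry $\Gamma(s)$, and all other edges carry $\mathtt I$.

If all residuals were at most $\pi/2$, the argument for the twisted tube would give a homotopy between a loop $f$ and the loop $\Gamma f$. This is impossible, since $\Gamma$ is not contractible in $\mathrm{SO}(3)$. Hence $\mathrm{opt}>\pi/2$.

On the other hand, consider the $3\times6$ matrices

$$\mathtt Y_{(s,t)}=\Big[\ |\cos(\pi t/L)|\,\Gamma(s)^{e(t)}\quad\ \sin(\pi t/L)\,\mathtt I\ \Big],$$

where $e(t)=1$ for $0\le t<L/2$ and $e(t)=0$ for $L/2\le t<L$. They have orthonormal rows, and $\|\mathtt R_{ij}\mathtt Y_i-\mathtt Y_j\|_{\mathrm F}=O(1/L)$ on every edge. The relaxed minimax cost therefore tends to zero. Algorithm 1 rejects all these instances at one fixed value of $\delta$.

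## 8 Summary

The table gives the smallest maximum residual that can be guaranteed in randomized polynomial time when $\mathrm{opt}\le\delta$.

| Rotations | Graphs | Residual | Tight up to | Assumption |
|---|---|---|---|---|
| $\mathrm{SO}(3)$ | growth $(A,d)$, $1<d\le4$ | $\delta^{(4-d)/3}$ | $\log^2(1/\delta)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $\mathrm{SO}(2)$ | growth $(A,d)$, $1<d\le2$ | $\delta^{2-d}$ | $\log^3(1/\delta)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $\mathrm{SO}(3)$ | $n$ vertices, $\delta=n^{-\alpha}$, $0<\alpha<1$ | $\min\{1,(\delta^4n)^{1/3}\}$ | $n^{o(1)}$ | lattice assumption |

In the first two rows, $A$ is a sufficiently large constant and $\delta$ is fixed and small. We have not determined whether the logarithmic factors are necessary, or whether the lattice assumption can be weakened.
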